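# Geometric Resampling in Linear Time for Arbitrary Independent Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Follow-the-Perturbed-Leader (FTPL) pulls the arm with the highest of $K$ random scores, and it needs an unbiased estimate of the inverse probability of that choice. Geometric resampling (GR) provides one in $O(K^2)$ average time. Conditional geometric resampling (CGR) reduces this to $O(K\log K)$ through the symmetry of the perturbations. We determine the optimal cost when the scores can only be sampled. For arbitrary independent scores we propose Pooled Geometric Resampling (PGR), which is exactly unbiased, has at most $\varepsilon$ times the variance of GR, and takes $O(K/\varepsilon)$ average time. This is optimal even for i.i.d. perturbations. For arbitrary dependent scores, the optimal cost is $\Theta(K\log K/\varepsilon)$. When the best $m$ arms are selected, PGR reduces the $O(mK(\log(K/m)+1))$ cost of CGR to $O(K\min\{m,\log^3K\})$. The Best-of-Both-Worlds guarantees of FTPL are preserved.

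## 1. Introduction

In the multi-armed bandit problem, a player repeatedly pulls one of $K$ arms and sees only the loss of that arm. A policy has a Best-of-Both-Worlds (BOBW) guarantee if its regret over $T$ rounds is $O(\sqrt{KT})$ against an adversary and logarithmic for i.i.d. losses. Tsallis-INF achieves this by solving an optimization problem in each round (Zimmert & Seldin, 2021). FTPL with Fréchet-type perturbations achieves it by taking the maximum of random scores (Honda et al., 2023; Lee et al., 2024).

The expensive step of FTPL is loss estimation, because its selection probabilities are never computed. GR (Neu & Bartók, 2016) repeats the selection until the pulled arm wins again, at average cost $O(K^2)$. Chen et al. (2025) obtained $O(K\log K)$ by conditioning each repetition on a necessary condition for winning. Their extension to $m$-set semi-bandits costs $O(mK(\log(K/m)+1))$, which is still quadratic at $m=K/2$ (Chen et al., 2026).

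These improvements use the fact that the scores are known shifts of symmetric perturbations. They therefore do not cover arm-dependent perturbations or Thompson sampling. They also suggest a question that appears not to have been considered: *how much more does an importance weight have to cost than the selection itself, and which property of the scores determines this overhead?*

**Contribution of the Paper** We show that the overhead is constant for independent scores and logarithmic for dependent ones, with matching lower bounds. Neither upper bound uses symmetry.

Our algorithm, PGR, gives up independence between resamples. It recombines a small pool of stored scores and replaces the pool only occasionally. Exact unbiasedness follows from Kac's return-time lemma, provided that the first pool contains the scores that produced the actual selection. The same idea gives nearly linear time for every $m$. Table 1 summarizes the results.

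*Table 1. Average cost of unbiased estimation with variance at most that of GR. Entries with $\Theta$ are optimal over their class of scores.*

| Method | Scores | $m=1$ | General $m$ |
|---|---|---|---|
| GR | Arbitrary | $O(K^2)$ | $O(K^2)$ |
| CGR | Shifted symmetric | $O(K\log K)$ | $O(mK(\log(K/m)+1))$ |
| **PGR** | Independent | $\Theta(K)$ | $O(K\min\{m,\log^3K\})$ |
| **Early rejection** | Arbitrary | $\Theta(K\log K)$ | – |

## 2. Problem Setup

Let $1\le m<K$. In round $t$ the environment chooses $\ell_t\in[0,1]^K$. The player selects a set $S_t$ of $m$ arms, and incurs and observes their losses. The pseudo-regret $\mathcal R(T)$ is the player's expected total loss minus the smallest expected total loss of a fixed $m$-set. The standard bandit problem is the case $m=1$.

### 2.1. Follow-the-Perturbed-Leader

FTPL selects the $m$ largest of the scores $X_j=r_{t,j}-\eta_t\hat L_{t,j}$. Here the $r_{t,j}$ are fresh i.i.d. perturbations, $\eta_t$ is the learning rate, and $\hat L_t$ is the cumulative estimated loss. For each selected arm $i$, it adds $\ell_{t,i}W_i$ to $\hat L_{t,i}$, where $W_i$ estimates the inverse selection probability.

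We study one round and allow the score vector $X$ to have any distribution. Ties are broken by index, so scores of different arms are always strictly ordered. Write

$$R_i=1+|\{j:X_j>X_i\}|,\qquad S=\{i:R_i\le m\},\qquad w_i=\mathbb P(i\in S).$$

Let $F_i$ be the distribution of $X_i$, let $p_j(x)=\mathbb P(X_j>x)$, and put $k=m-1$. Arms with $w_i=0$ never need an estimate. The letters $C,c$ denote positive absolute constants that may change between occurrences.

### 2.2. Geometric Resampling

A *resampling procedure* receives $X$, without being told its distribution. It may adaptively query individual coordinates of independent copies of $X$. It then outputs $W_i\ge0$ for every $i\in S$.

For $\varepsilon\in(0,1]$, the procedure is **$\varepsilon$-accurate** on a class of distributions if, for every distribution in the class and every $i$ with $w_i>0$,

$$\mathbb E[W_i\mid i\in S]=\frac1{w_i},\qquad \operatorname{Var}[W_i\mid i\in S]\le\varepsilon\,\frac{1-w_i}{w_i^2}.\tag{1}$$

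GR counts complete copies until $i$ is selected again, and satisfies (1) with equality at $\varepsilon=1$.

Queries, comparisons, real arithmetic and uniform random numbers have unit cost. Reading $X$ counts as $K$ queries. Average costs are expectations over all randomness, including $X$.

## 3. Proposed Algorithms

The scores are independent throughout this section.

### 3.1. General Idea

On average GR makes at most $K$ trials, since arm $i$ is selected with probability $w_i$ and then needs $1/w_i$ trials. Its quadratic cost comes from redrawing all competitors in every trial.

A *pool* $\Pi$ stores $n$ independent scores of each arm. A *trial* for arm $i$ draws a fresh $x\sim F_i$ and picks one stored score of each competitor, uniformly and independently. It succeeds if at most $k$ picked scores exceed $x$. Let $\hat G_i(x)$ be the success probability given $\Pi$ and $x$, and define

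$$y_i=\int\hat G_i\,dF_i,\qquad \beta_i=\frac{\mathbb E[y_i^2]}{w_i}.$$

Then $\mathbb E[y_i]=w_i$. The quantity $\beta_i\in[w_i,1]$ is the probability of a success, given that another trial on the same pool succeeded.

**Algorithm 1** Pooled Geometric Resampling

1. **Input:** realized scores $X$, arm $i\in S$, pool size $n$, replacement probability $b_i$, target $s\in\mathbb N$.
2. Form a pool from $X_j$ and $n-1$ fresh scores of each arm $j$. Set $M:=0$.
3. **Repeat** until $s$ trials have succeeded:
   - With probability $b_i$, replace the pool by a fresh one.
   - Perform a trial and set $M:=M+1$.
4. Output $W_i:=M/s$.

**Lemma 1.** *Let $b_i\in(0,1]$ be random and independent of $X$, the pools and the draws made in the trials. Given $i\in S$ and $b_i$, Algorithm 1 makes on average $s/w_i$ trials and $sb_i/w_i$ replacements. In particular, it is unbiased. If $\mathbb E[1/b_i]\le A/\beta_i$, then*

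$$\operatorname{Var}[W_i\mid i\in S]\le\frac{1+2A}{s}\cdot\frac{1-w_i}{w_i^2}.$$

The proof is in Appendix B.1. Summing over the selected arms gives

$$\mathbb E[\text{trials}]\le sK,\qquad \mathbb E[\text{replacements}]\le s\sum_i\mathbb E[b_i].\tag{2}$$

We therefore need replacement probabilities that are large relative to the unknown $\beta_i$ but have a small sum.

### 3.2. Pooled Geometric Resampling

**PGR I** For $m=1$, two stored scores per arm suffice, so we take $n=2$. For a vector $v$, write $N_v(x)=|\{j\ne i:v_j>x\}|$. We draw one additional copy $Z$ of $X$ and set

$$b_i=\int(2/3)^{N_Z(x)}\,dF_i(x).$$

This integral is never evaluated. To flip a coin with this bias, draw a fresh $x\sim F_i$ and accept with probability $(2/3)^{N_Z(x)}$.

**Lemma 2.** *PGR I satisfies $\mathbb E[1/b_i]\le1/\beta_i$ and $\sum_i\mathbb E[b_i]\le3$.*

Hence at most $3s$ replacement pools are needed on average, for every $K$.

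**Theorem 3.** *For $m=1$, PGR I with $s=\lceil3/\varepsilon\rceil$ is $\varepsilon$-accurate for all independent scores. On average it makes at most $(8s+3)K$ queries and takes $O(K/\varepsilon)$ time. It uses the scores only through comparisons.*

Both results are proved in Appendix B.

**PGR II** For $m\ge2$ we take $n=\lceil20\log K\rceil$. All selected arms share one sequence of pools $\Pi_0,\Pi_1,\dots$, generated on demand, where $\Pi_0$ contains $X$. An arm moves to $\Pi_l$ at its $l$-th replacement.

Let $\hat p_j(x)$ be the fraction of the stored scores of arm $j$ that exceed $x$. Define

$$\delta_i(x)=\Big(\sum_{j\ne i}p_j(x)-k\Big)_+,\qquad a_i=w_i+\int(1+\delta_i)^{-2}\,dF_i,$$

and define $\hat\delta_i$ in the same way from $\hat p$. The next two lemmas bound the correlation within a pool and the cost of using it.

**Lemma 4.** *In PGR II, $\beta_i\le Ca_i$.*

**Lemma 5.** *After $O(K\log^2K)$ preprocessing of a pool, $\hat G_i(x)$ and $\hat\delta_i(x)$ can be computed in $O(\log K)$ time for any $i$ and $x$.*

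To choose $b_i$, draw $L=\lceil4\gamma^{-2}\log K\rceil$ separate *pilot pools*, also shared by all arms, where $\gamma$ is a small absolute constant. In one *sweep*, arm $i$ does the following for each pilot pool: it draws a fresh $x\sim F_i$ and marks the pool with probability $\max\{\hat G_i(x),(1+\hat\delta_i(x))^{-2}\}$. It stops once it has marked at least $\gamma L$ distinct pools, or after $K$ sweeps. We set $b_i$ to the reciprocal of the number of sweeps.

**Lemma 6.** *For a suitable $\gamma$, there are deterministic $u_i\ge0$ with $\sum_iu_i\le2$ such that*

$$a_i\le9(w_i+u_i),\qquad \mathbb E[1/b_i]\le C/a_i,\qquad \mathbb P\big(b_i>C(w_i+u_i)\big)\le K^{-2}.$$

**Theorem 7.** *For $m\ge2$, PGR II with $s=\lceil C/\varepsilon\rceil$ is $\varepsilon$-accurate for all independent scores. It estimates all $m$ weights in average time $O(K(\log K+1/\varepsilon)\log^2K)$. Together with a variant of PGR I, this gives average time $O(K\min\{m,\log^3K\}/\varepsilon)$ for every $m$.*

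The proofs are in Appendix C.

## 4. Regret Analysis

The BOBW analyses of FTPL require only that the estimator be nonnegative, unbiased, and of variance at most that of GR. This is noted by Chen et al. (2025, Section 4.1) for bandits and by Chen et al. (2026, Section 2.3) for $m$-sets. By (1), PGR has these properties conditionally on the past. The regret theorems of Honda et al. (2023) and Chen et al. (2026) therefore give the following.

**Corollary 8.** *Consider FTPL with Fréchet perturbations of shape $2$, $\eta_t=c/\sqrt t$, and PGR with $\varepsilon=1$. Its average time per round is $O(K\min\{m,\log^3K\})$, and $\mathcal R(T)=O(\sqrt{mKT})$. For i.i.d. losses with means $\mu_i$ and a unique optimal set $S^*$,*

$$\mathcal R(T)=O\Big(\sum_{i\notin S^*}\frac{\log T}{\Delta_i}+\frac{m^3K}{\Delta}\Big),$$

*where $\Delta_i=\mu_i-\max_{j\in S^*}\mu_j$ and $\Delta=\min_{i\notin S^*}\Delta_i$.*

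**Remark 1.** Theorem 3 also applies to Thompson sampling with independent posteriors. Such a policy can log an exactly unbiased inverse propensity using, on average, a constant multiple of the posterior samples needed to act.

## 5. Dependent Scores and Lower Bounds

Let $m=1$ and $H_K=\sum_{l\le K}1/l$. The rate of CGR can be attained without any assumption on the scores. In *early rejection*, each trial opens a new copy and queries arm $i$. It then queries the competitors in uniformly random order, and fails as soon as one exceeds arm $i$. The output is the number of trials up to the $s$-th success, divided by $s$.

**Proposition 9.** *Early rejection with $s=\lceil1/\varepsilon\rceil$ is $\varepsilon$-accurate for all score distributions. It makes at most $K+sK(1+H_K)$ queries on average, in time of the same order.*

Both this bound and Theorem 3 are optimal in $K$ and $\varepsilon$ simultaneously.

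**Theorem 10.** *Let $K\ge2$ and $\varepsilon\in(0,1]$.*

*(i) There is a shift vector $\lambda$ such that any procedure that is $\varepsilon$-accurate for all scores $X_j=r_j-\lambda_j$ with i.i.d. $r_j$ needs $\Omega(K/\varepsilon)$ average queries on one such distribution.*

*(ii) Any procedure that is $\varepsilon$-accurate for all score distributions needs $\Omega(K\log K/\varepsilon)$ average queries on one of them.*

The proofs are in Appendix D. The lower bounds allow the procedure to use the numerical values of the scores.

## 6. Conclusion

With sampling access, an unbiased importance weight costs $\Theta(1)$ selections for independent scores and $\Theta(\log K)$ selections for dependent scores. For $m$-sets with independent scores, all weights can be obtained in nearly linear time.

Our time bounds hold in expectation. The lower bounds concern a single selection under an unknown distribution, so they do not exclude faster methods that exploit a known distribution or share work across rounds. PGR II has large constants and assumes exact arithmetic, and we have not evaluated either variant experimentally. The optimal logarithmic factor for general $m$ remains open.

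## A. Details of Related Literature

The closest works are Chen et al. (2025; 2026). FTPL has also been developed for matroids, using ordinary GR (Chen & Honda, 2026), and for graph feedback (Lee & Yoo, 2026). Chewi et al. (2022) and Sato & Ito (2025) implement EXP3 in sublinear time by using its explicit weights and maintaining data structures across rounds.

Several ingredients of PGR are known. The mean return-time identity is due to Kac (1947), and its second-moment companion is classical. Douc et al. (2022) use Kac's theorem to design samplers. Retaining one exact conditional sample among fresh ones is the device behind conditional particle methods (Andrieu et al., 2010) and is related to reverse estimates of normalizing constants (Grosse et al., 2015). Recombining independent coordinates underlies product-form estimators (Kuntz et al., 2022). The inequality for success times in Appendix B.1 is related to the renewal monotonicity results of Brown (1980). Theorem 10(ii) uses a distribution constructed by Gravin et al. (2023).

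## B. Proofs for the General Scheme and PGR I

### B.1. Proof of Lemma 1

Drop the index $i$ and first fix $b$. Consider a two-sided stationary sequence of trials, in which the pool is replaced with probability $b$ between consecutive trials. Let $y_t$ be the success probability of the pool at trial $t\in\mathbb Z$, and let $\xi_t$ be the success indicator. The sequence is invariant under time reversal, and $\mathbb E\xi_t=w$.

Write $\mathbb P^*,\mathbb E^*$ for conditioning on $\xi_0=1$. Let $\tau_l$ be the time of the $l$-th success after time $0$. Each trial succeeds with probability at least $bw$ given the past, so $\tau_l$ has finite moments.

**The initial pool.** The scores used in trial $0$ are distributed as $X$, and the unused stored scores are independent of them. The event $\xi_0=1$ corresponds to $i\in S$. Thus, given $i\in S$, the count $M$ in Algorithm 1 has the law of $\tau_s$ under $\mathbb P^*$.

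**Return times.** For $t\ge1$, we have $t\in\{\tau_1,\dots,\tau_s\}$ exactly when $\xi_t=1$ and fewer than $s$ successes occur at times $1,\dots,t-1$. By time reversal, this has probability $w\,\mathbb P^*(\tau_s\ge t)$. Summing over $t$ with weights $1$ and $t$ gives

$$s=w\,\mathbb E^*\tau_s,\qquad 2\sum_{l=1}^s\mathbb E\tau_l=w\,\mathbb E^*[\tau_s(\tau_s+1)].\tag{3}$$

The first identity gives the mean number of trials. Wald's identity then gives the mean number of replacements.

**Success times from stationarity.** Put $g(y)=(1-b)y/b$. The conditional mean of $y_{t+1}$ given the past is $(1-b)y_t+bw$. Hence $\sum_{u=1}^t(\xi_u-w)+g(y_t)$ is a martingale with bounded increments, and optional stopping gives

$$w\,\mathbb E\tau_l=l+\mathbb E\,g(y_{\tau_l})-g(w).\tag{4}$$

We claim that $\mathbb E\,g(y_{\tau_l})\le g(\beta)$. Let $\pi$ be the law of $y$ reweighted by $y/w$, so that $\pi(g)=g(\beta)$. After a success, the pool succeeds again before being replaced with probability

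$$\alpha(y)=\frac{(1-b)y}{b+(1-b)y}.$$

A fresh pool succeeds before being replaced with probability $y/(b+(1-b)y)$. Therefore $y_{\tau_1}$ has the law $\nu$ given by $d\nu/d\pi=(1-\alpha)/\pi(1-\alpha)$. The chain $(y_{\tau_l})_l$ has kernel $Qf=\alpha f+(1-\alpha)\nu(f)$.

In $L^2(\pi)$ we have

$$\langle f',Qf\rangle=\pi(\alpha ff')+\pi(1-\alpha)\,\nu(f)\nu(f').$$

So $Q$ is a self-adjoint Markov operator with $0\preceq Q\preceq I$. Since $1+g=1/(1-\alpha)$, we also have $(I-Q)g=1-d\nu/d\pi$. It follows that

$$\pi(g)-\nu(Q^{l-1}g)=\langle(I-Q)g,\,Q^{l-1}g\rangle\ge0,$$

which proves the claim.

**The variance.** Equation (4) now gives $w\,\mathbb E\tau_l\le l+(\beta-w)/b$. Substituting into (3),

$$\operatorname{Var}^*(\tau_s/s)\le\frac{1-w+2(\beta-w)/b}{sw^2}.$$

The mean does not depend on $b$, so this bound can be averaged over $b$. Finally, $(\beta-w)\,\mathbb E[1/b]\le A(1-w/\beta)\le A(1-w)$. ∎

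### B.2. Proof of Lemma 2

Consider two trials on one pool, and condition on the success of the first. In the second trial, each competitor independently picks its unused score with probability $1/2$. The unused scores are independent of the conditioning. Ignoring the competitors that repeat their pick gives

$$\beta_i\le v:=\int\psi\,dF_i,\qquad \psi(x)=\prod_{j\ne i}\big(1-p_j(x)/2\big).$$

Moreover, $\mathbb E[(3/2)^{N_Z(x)}]=\prod_{j\ne i}(1+p_j(x)/2)\le1/\psi(x)$. By the Cauchy–Schwarz inequality,

$$\frac{v^2}{b_i}\le\int\psi(x)^2\,(3/2)^{N_Z(x)}\,dF_i(x).$$

Taking expectations yields $\mathbb E[1/b_i]\le1/v\le1/\beta_i$.

For the second statement, $\mathbb E[b_i]=\mathbb E[(2/3)^{R_i-1}]$. The ranks form a permutation of $[K]$, so these expectations sum to at most $3$. ∎

### B.3. Proof of Theorem 3

Lemmas 1 and 2 give (1). Reading $X$, completing the first pool and drawing $Z$ take at most $3K$ queries. Each iteration uses two scores of arm $i$, and each replacement uses at most $2K$ queries. By (2), the average total is at most $3K+2sK+6sK$.

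For the running time, let $U_j$ be the larger stored score of arm $j$. Let $\theta$ be the largest of the competitors' smaller stored scores. Then

$$\hat G_i(x)=\mathbf 1\{x>\theta\}\,2^{-N_U(x)}.$$

So both the trial and the replacement decision reduce to a coin of bias $\rho^{N_v(x)}$, for a stored vector $v$ and $\rho\le2/3$.

To flip this coin, draw $\Gamma\ge0$ with $\mathbb P(\Gamma\ge l)=\rho^l$ and test whether $N_v(x)\le\Gamma$. When $v$ is created, extract its $D=\lceil\log_{3/2}K\rceil$ largest competitor entries in order (all of them, if there are fewer). A heap does this in $O(K)$ time. If $\Gamma<D$, the test needs at most one comparison. Otherwise, which has probability at most $1/K$, scan $v$.

Each iteration therefore takes $O(1)$ conditional expected time, plus $O(K)$ per replacement. The time bound follows from (2). ∎

## C. Proofs for PGR II

We use three classical facts about a sum $N$ of independent Bernoulli variables $\omega_j$, with mean $\mu$.

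- **(F1)** $\mathbb P(N\le\lceil\mu\rceil)\ge1/2$ (Jogdeo & Samuels, 1968).
- **(F2)** The law of $N$ is unimodal, and $\mu$ is a mode if it is an integer (Darroch, 1964).
- **(F3)** If $g$ is coordinatewise nonincreasing, then $\mathbb E[g(\omega)\mid N=l]$ is nonincreasing in $l$ (Efron, 1965).

For a vector $p$ of success probabilities, write $G(p)=\mathbb P_p(N\le k)$.

### C.1. Proof of Lemma 4

Fix $i$ and $x$. Let $p=(p_j(x))_{j\ne i}$, $\delta=\delta_i(x)$ and $G=G(p)$. We first show that

$$\mathbb E[\hat G_i(x)^2]\le CG\big(G+(1+\delta)^{-2}\big).\tag{5}$$

By continuity, assume $0<p_j<1$. If $\delta=0$, then $G\ge1/2$ by (F1), and (5) is immediate. So suppose $\delta>0$.

**Reduction to a tilted distribution.** Define $p^{(t)}_j=tp_j/(1-p_j+tp_j)$. Passing from $p$ to $p^{(t)}$ reweights the law of $\omega$ by $t^N$. Choose $t\in(0,1)$ so that the entries of $q=p^{(t)}$ sum to $k$. Put $\rho=1/n\le1/2$ and $p'=(1-\rho)p+\rho q$.

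Two trials at the score $x$ on one pool produce exceedance indicators $\omega$ and $\omega'$. Independently for each $j$, $\omega'_j$ copies $\omega_j$ with probability $\rho$ and is otherwise fresh. The function $g(\omega)=\mathbb P(\sum_j\omega'_j\le k\mid\omega)$ is nonincreasing.

The law of $\omega$ given $N$ is the same under $p$ and $q$. Given $N\le k$, the sum $N$ is stochastically smaller under $q$. By (F3) and (F1),

$$\frac{\mathbb E[\hat G_i(x)^2]}{G}=\mathbb E_p[g\mid N\le k]\le\mathbb E_q[g\mid N\le k]\le2\,\mathbb E_q[g]=2G(p').\tag{6}$$

**A relative bound.** With $D_j=1-p_j+tp_j\ge t$, the odds of $p'_j$ divided by the odds of $p_j$ equal

$$\frac{(1-\rho)D_j+\rho t}{(1-\rho)D_j+\rho}\ge\frac{t}{(1-\rho)t+\rho}=:h\in(t,1).$$

Hence $p'\ge p^{(h)}$ coordinatewise. By Jensen's inequality,

$$G(p')\le\frac{\mathbb E_p[h^N\mathbf 1\{N\le k\}]}{\mathbb E_p[h^N]}\le G\,h^{-\delta}\,\mathbb E_p[h^{N-k}\mid N\le k].$$

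Applying (F2) under $q$ gives $\mathbb P_p(N=l-1)\le t\,\mathbb P_p(N=l)$ for $l\le k$. Given $N\le k$, the variable $k-N$ is thus stochastically dominated by the geometric law with masses $(1-t)t^l$, $l\ge0$. The last conditional expectation is therefore at most $(1-t)/(1-t/h)=1/(1-\rho)\le2$. Since $1/h=1+\rho(1-t)/t$,

$$G(p')\le2G\exp\Big(\frac{\delta(1-t)}{nt}\Big).\tag{7}$$

**An absolute bound.** We have $p_j-q_j=(1-t)p_j(1-q_j)$ and $q_j\le p'_j\le p_j$. Under $p'$, the sum $N$ therefore has variance at most $\delta/(1-t)$ and mean at least $k+\delta/2$. Bernstein's inequality gives

$$G(p')\le\exp\Big(-\frac{\delta^2/4}{2\delta/(1-t)+\delta/3}\Big)\le e^{-\delta(1-t)/10}.\tag{8}$$

There are three cases.

- If $t\le1/2$, then (8) gives $G(p')\le e^{-\delta/20}\le C(1+\delta)^{-2}$.
- If $\delta(1-t)>n$, then (8) gives $G(p')\le K^{-2}\le(1+\delta)^{-2}$.
- Otherwise, (7) gives $G(p')\le2e^2G$.

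Together with (6), this proves (5). Finally, the Minkowski and Cauchy–Schwarz inequalities give

$$\sqrt{\mathbb E[y_i^2]}\le\int\sqrt{\mathbb E[\hat G_i(x)^2]}\,dF_i(x)\le\sqrt{Cw_ia_i}.\qquad∎$$

### C.2. Proof of Lemma 5

Sort the $nK$ stored scores and move a threshold down through them. Let $c_j$ be the number of scores of arm $j$ already passed, and let $K_d=|\{j:c_j=d\}|$. Define

$$A_d(z)=1-\frac dn+\frac dn z,\qquad \Phi(z)=\prod_{j=1}^KA_{c_j}(z).$$

At each threshold we store $g=\sum_{l\le k}[z^l]\Phi$. We also store $e_d=[z^k](\Phi/A_d)$ for $d=0$ and for every $d$ with $K_d>0$. Separating the factor of arm $i$ shows that

$$\hat G_i(x)=g+(c_i/n)\,e_{c_i}.$$

Also, $\hat\delta_i(x)$ is determined by $c_i$ and the total number of scores passed. A binary search and a count of $c_i$ therefore answer a query in $O(\log K)$ time.

Initially $g=1$ and $e_0=0$. Suppose one count increases from $a$ to $a+1$, and mark the new values by primes. Since $A_d$ is affine in $d$,

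$$g'=g-\frac{e_a}{n},\qquad e'_{a+1}=e_a,\qquad e'_d=e_d+\frac{e_a-e_d}{d-a}\quad(d\ne a,a+1).$$

If $e'_a$ is still required, we obtain it by applying the following identity to the new state:

$$\sum_dK_d(1-d/n)\,e_d=(K-k)\,e_0.$$

To verify the identity, let $N$ have generating function $\Phi$. Both sides then equal $\mathbb E[(K-N)\mathbf 1\{N=k\}]$.

The coefficient of $e'_a$ is nonzero unless $a=0$ and $K'_0=K-k$. This exception occurs at only one step, where we compute $e'_0=\prod_{j:c'_j>0}(c'_j/n)$ directly in $O(K)$ time. Every other step takes $O(n)$ time. Including sorting, the total is $O(K\log^2K)$. ∎

### C.3. Proof of Lemma 6

Set

$$u_i=\frac1K+\mathbb E\big[(1+R_i-m)^{-2}\,\mathbf 1\{R_i>m\}\big].$$

The ranks are distinct, so $\sum_iu_i\le2$. For every probability vector $p$, with $\delta=(\sum_jp_j-k)_+$, (F1) gives

$$(1+\delta)^{-2}\le8\,\mathbb E_p\big[(1+(N-k)_+)^{-2}\big].\tag{9}$$

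Integrating (9) gives $a_i\le9(w_i+u_i)$.

Let $z$ be the probability, given a pilot pool, that one sweep of arm $i$ marks it. Applying (9) to $\hat p$ and averaging over the pool gives

$$\mathbb E[z]\le9(w_i+u_i).\tag{10}$$

We next show that, for an absolute $\gamma>0$,

$$\mathbb P(z\ge a_i/32)\ge2\gamma.\tag{11}$$

Put $f=a_i-w_i$. If $f\le w_i$, Lemma 4 gives $\mathbb E[y_i^2]\le Cw_i^2$. The Paley–Zygmund inequality then gives $z\ge y_i\ge w_i/2\ge a_i/4$ with constant probability.

Suppose instead that $f>w_i$. Applying (F1) to the Bernoulli sum $n\sum_{j\ne i}\hat p_j(x)$ shows that $\hat\delta_i(x)\le\delta_i(x)+1$ with probability at least $1/2$. Thus

$$V=\int(1+\delta_i)^{-2}\,\mathbf 1\{\hat\delta_i\le\delta_i+1\}\,dF_i$$

lies in $[0,f]$ and has mean at least $f/2$. With probability at least $1/3$, we therefore have $z\ge V/4\ge f/16\ge a_i/32$. This proves (11).

For fixed $i$, the first marking times of the pilot pools are i.i.d. By (11), a pool is marked within $\lceil64/a_i\rceil$ sweeps with probability at least $2\gamma(1-e^{-2})\ge3\gamma/2$. By Hoeffding's inequality, the pilot has stopped by then except with probability $e^{-\gamma^2L/2}\le K^{-2}$. It never exceeds $K$ sweeps and $a_i\le2$, so $\mathbb E[1/b_i]\le C/a_i$.

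By (10), a pool is marked within $\gamma/(18(w_i+u_i))$ sweeps with probability at most $\gamma/2$. Hoeffding's inequality now shows that, except with probability $K^{-2}$,

$$b_i\le\max\{1/K,\ 18(w_i+u_i)/\gamma\}\le C(w_i+u_i).\qquad∎$$

### C.4. Proof of Theorem 7

Sharing pools does not change the law of any single arm's run. Lemmas 4 and 6 give $\mathbb E[1/b_i]\le C/\beta_i$, so Lemma 1 proves accuracy.

**Number of pools.** Let $J_i$ be the number of replacements made by arm $i$. Let $\mathcal E_i$ be the event that $u_i\le w_i$ and $b_i\le C(w_i+u_i)$, with the constant of Lemma 6. By Lemmas 1 and 6,

$$\sum_i\mathbb E[J_i;\,i\in S,\,\mathcal E_i^c]\le s\sum_i(2Cu_i+K^{-2})=O(s).$$

On $\mathcal E_i$, both $b_i$ and $\beta_i$ are $O(w_i)$. Given $b_i$, each fresh pool independently yields at least one success with probability

$$\mathbb E\Big[\frac{y_i}{b_i+(1-b_i)y_i}\,\Big|\,b_i\Big]\ge\frac{w_i}{b_i+\beta_i}\ge c.$$

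The first inequality follows from Jensen's inequality under the law of $y_i$ reweighted by $y_i/w_i$. So on $\mathcal E_i$, the count $J_i$ is dominated by a sum of $s$ independent geometric variables with parameter $c$. It exceeds $Cs+v$ with probability at most $e^{-cv}$. A union bound over the arms, combined with the previous estimate, gives

$$\mathbb E\Big[\max_{i\in S}J_i\Big]=O(s+\log K).$$

**Running time.** By Lemma 5, all pools, including the pilots, cost $O((s+\log K)K\log^2K)$. The pilot sweeps cost $O(L\log K)\sum_iw_i\,\mathbb E[1/b_i]=O(K\log^2K)$, since $w_i\le a_i$. By (2), the trials cost $O(sK\log K)$. This proves the bound for PGR II.

**Small $m$.** It remains to attain $O(mK/\varepsilon)$ when $m\le\sqrt K$, since $\log^3K=O(m)$ otherwise. Run Algorithm 1 separately for each selected arm, with $n=2$, a fresh copy $Z$, and

$$b_i=\int\varphi\,dF_i,\qquad \varphi(x)=(4/5)^{(N_Z(x)-4k)_+}.$$

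As in Appendix B.2, count only the competitors that pick their unused score. If $N'$ of them exceed $x$, then $\mathbb P(N'\le k)\le2^k\,\mathbb E[2^{-N'}]$. Hence $\beta_i\le\int\psi\,dF_i$, where

$$\psi(x)=\min\Big\{1,\ 2^k\prod_{j\ne i}\big(1-p_j(x)/4\big)\Big\}.$$

Also, $\mathbb E[1/\varphi(x)]\le1+2^{-k}\prod_{j\ne i}(1+p_j(x)/4)\le2/\psi(x)$. The Cauchy–Schwarz step of Appendix B.2 gives $\mathbb E[1/b_i]\le2/\beta_i$, so $s=\lceil5/\varepsilon\rceil$ suffices. Summing over ranks gives $\sum_i\mathbb E[b_i]\le4k+5$.

For $Z$ and for each pool, extract the largest $C(m+\log K)$ competitor scores in order, in $O(K)$ time. The replacement coin is flipped as in Appendix B.3, with $\rho=4/5$ and $4k+\Gamma$ in place of $\Gamma$.

A trial walks down the sorted pool, deciding each arm's pick when that arm is first met. It stops on reaching $x$ or the $m$-th picked score. Its length is dominated by twice the number of fair coin flips needed for $m$ heads. The length thus has mean $O(m)$ and exceeds the extracted part with probability at most $1/K$, in which case we finish by a scan.

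By (2), the average total time is $O(smK)$. ∎

## D. Proofs for Dependent Scores and Lower Bounds

### D.1. Proof of Proposition 9

The trials are independent with success probability $w_i$, which gives (1). If arm $i$ has rank $l$ in a copy, the trial queries at most $K/l$ competitors in expectation. By Wald's identity, the average number of additional queries is at most

$$\sum_iw_i\cdot\frac{s}{w_i}\big(1+K\,\mathbb E[1/R_i]\big)\le sK(1+H_K).$$

An incremental Fisher–Yates shuffle generates the random order in constant time per query. ∎

### D.2. Proof of Theorem 10

Put $\theta=\sqrt\varepsilon$. Suppose two distributions in the class give arm $i$ the probabilities $w$ and $w'\ge(1+\theta/3)w$. Let $\mathsf P,\mathsf P'$ be the corresponding laws of the procedure's full transcript, given that $i$ is selected.

The two means of $W_i$ differ by some $\kappa\ge\theta/(4w)$, and both variances are at most $16\kappa^2$. Let $f$ be $W_i$ minus the midpoint of the means. By the Cauchy–Schwarz inequality,

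$$\kappa^2\le2\big(\mathsf E f^2+\mathsf E'f^2\big)\int\big(\sqrt{d\mathsf P}-\sqrt{d\mathsf P'}\big)^2\le65\,\kappa^2\,\mathrm{KL}(\mathsf P\|\mathsf P').$$

Hence

$$\mathrm{KL}(\mathsf P\|\mathsf P')\ge1/65.\tag{12}$$

Write $B_i$ for the expected number of queries under $\mathsf P$. We may assume that no query is repeated.

**(i) Independent perturbations.** Take $\lambda_j=j/(2K)$ and Bernoulli perturbations with parameter $p=1/(4K)$ or $p'=(1+\theta)p$. An arm $i\ge2$ wins exactly when it is the first arm with perturbation $1$. So $w=p(1-p)^{i-1}$, and

$$w'/w\ge(1+\theta)(1-\theta/4)\ge1+\theta/2.$$

Given that $i$ wins, the first $i$ coordinates of $X$ are fixed and the others keep their laws. Each remaining coordinate and each further query contributes divergence at most $(p-p')^2/(p'(1-p'))\le\varepsilon/(2K)$. The chain rule and (12) give $B_i\ge2K/(65\varepsilon)$ for every $i\ge2$.

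Under $p$, some such arm wins with probability $(1-p)(1-(1-p)^{K-1})\ge1/10$. This proves (i).

**(ii) Dependent scores.** We use the following result of Gravin et al. (2023, Lemma 2.4). For every $K$ and $\eta>0$, there are random integers $V_1>\dots>V_K$ such that the subsequences at any two index sets of equal size are within total variation distance $\eta$.

Take $\eta=2^{-K-1}K^{-3}$. Let $R$ be an independent uniform permutation, and set $X_j=V_{R_j}$. For each $i$, compare this distribution with the one having relative density

$$\frac{1+\theta\,\mathbf 1\{R_i=1\}}{1+\theta/K}.$$

Then $w'/w=(1+\theta)/(1+\theta/K)\ge1+\theta/3$. Given that $i$ wins, the realized $X$ has the same law under both distributions.

All expectations below are under $\mathsf P$. We stop the run after a fixed finite number of queries. The resulting bound does not depend on this number, so it passes to the limit.

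*Information in the queries.* For a copy in which the coordinates $J$ have been queried, let $q=\mathbb P(R_i=1\mid X_J)$. The copy contributes the factor $(1+\theta q)/(1+\theta/K)$ to the likelihood ratio. Its value $q$ evolves as a martingale, and $-\log(1+\theta q)$ has second derivative at most $\varepsilon$. Each query thus adds at most $\varepsilon/2$ times the expected increase of $q^2$ to the divergence. Summing over the opened copies,

$$\mathrm{KL}(\mathsf P\|\mathsf P')\le\frac\varepsilon2\,\mathbb E\sum q^2.\tag{13}$$

*Values reveal little beyond their order.* For a copy, let $e$ be the maximum over $J\subseteq[K]$ of the total variation distance between two conditional laws of $R$: given $X_J$, and given only the relative order of $X_J$.

For fixed $J$, the joint law of $R$ and the sorted values of $X_J$ is within $\eta$ of a product law with uniform $R$. The expected distance for this $J$ is therefore at most $2\eta$, and $\mathbb E[e]\le K^{-3}$. A copy is independent of the decision to open it, so

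$$\mathbb E\sum e\le B_i/K^3.\tag{14}$$

*A potential.* Put $d=|J|$, and let $\bar q$ be the probability of $R_i=1$ given only the observed order. Define $\Psi$ by the following table.

| State of the copy | $\bar q$ | $\Psi$ |
|---|---|---|
| $i\notin J$ | $1/K$ | $d$ |
| $i\in J$ and is highest in $J$ | $d/K$ | $dH_d$ |
| $i\in J$ and is not highest | $0$ | $0$ |

Since $d/H_d$ is increasing, every opened copy satisfies

$$q^2\le\bar q^{\,2}+2e\le\frac{\Psi}{KH_K}+2e.\tag{15}$$

Given only the observed order, a newly queried coordinate falls uniformly into one of $d+1$ positions. Under this law, a query increases $\Psi$ by at most $1$ in expectation:

- In the first state, the expected new value is $d+1$ if a competitor is queried, and $H_{d+1}\le d+1$ if $i$ is queried.
- In the second state, it is $dH_{d+1}\le dH_d+1$.
- In the third state, it remains $0$.

Because $0\le\Psi\le K^2$, conditioning on the actual values adds at most $K^2e$ to this increase. Each copy receives at most $K$ queries, so (14) gives $\mathbb E\sum\Psi\le2B_i$. By (14) and (15),

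$$\mathbb E\sum q^2\le\frac{2B_i}{KH_K}+\frac{2B_i}{K^3}\le\frac{3B_i}{KH_K}.$$

Combining this with (12) and (13) yields $B_i\ge KH_K/(98\varepsilon)$. This holds for every $i$ under the same base distribution, which proves (ii). ∎
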